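\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wR}{\widetilde{R}}
\newcommand{\bt}{\breve{\theta}}
\newcommand{\hvar}{\widehat{\mathrm{var}}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\TiVaR}{\mathrm{TiVaR}}
\newcommand{\EVaR}{\mathrm{EVaR}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{On Variance Reduction by Tilted Losses:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tilted empirical risk minimization (TERM) replaces the average loss by an
exponential average with a real parameter $t$. The central theorem of Li,
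Beirami, Sanjabi, and Smith on its solutions says that, for generalized linear
models with the strict saddle property, the tilted variance of the losses has a
strictly negative derivative in $t$. Their proof rests on nine lemmas and ends
with a non-strict inequality. We prove the strict inequality in two short steps.
Differentiating the optimality condition once shows, for any twice continuously
differentiable losses, that the variance decreases whenever the solution moves.
The intermediate value theorem then shows that, under the hypotheses of the
theorem, the solution must move. The companion results on entropy and cosine
similarity follow in a few lines. We also shorten the proof that Tilted
Value-at-Risk lies between Value-at-Risk and Entropic Value-at-Risk.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given data $x_1,\dots,x_N$ and a parameter $\theta$ in an open set
$\Theta\subseteq\R^d$, write $f_i(\theta):=f(x_i;\theta)$ for the loss on the
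$i$-th sample. Empirical risk minimization selects $\theta$ by looking only at
the mean
\begin{equation}
  \wR(0;\theta):=\frac1N\sum_{i\in[N]}f_i(\theta),
\end{equation}
so it takes no account of how unequal the losses are. \emph{Tilted empirical
risk minimization} (TERM), studied by \citet{li2021,li2023}, minimizes instead
\begin{equation}
  \wR(t;\theta):=\frac1t\log\bigg(\frac1N\sum_{i\in[N]}e^{tf_i(\theta)}\bigg),
  \qquad t\neq0 .
\end{equation}
The case for using TERM to improve fairness and generalization rests on the
\emph{variance reduction theorem} \citep[Theorem~3]{li2023}: a small increase in
$t$ makes the losses at the solution less dispersed. We take this to be the main
theorem of that paper, and our purpose is to prove it simply.

\subsection{Motivating Example}\label{sec:example}

The theorem asserts a strict decrease, and strictness cannot come from convexity
alone. Consider estimating a location from the two samples $\pm1$, with
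$f(x;\theta)=\theta^2/2-\theta x$. Then
\[
  \wR(t;\theta)=\frac{\theta^2}{2}+\frac1t\log\cosh(t\theta),\qquad
  \frac{\partial^2}{\partial\theta^2}\wR(t;\theta)=1+\frac{t}{\cosh^2(t\theta)} .
\]
For every $t>-1$ the objective is strongly convex with minimizer $0$, so the
variance of the losses does not change with $t$. The theorem excludes this
example only because its strict saddle hypothesis is imposed at \emph{every}
tilt, and the stationary point $0$ degenerates at $t=-1$. We will see that
strictness can fail in no other way.

\subsection{Contributions}

We prove the variance reduction theorem, with its strict inequality and for all
real tilts, using only calculus. The proof introduces no log-partition function,
does not solve for the derivative of the solution, and treats $t=0$ like any
other tilt. Its first step is a classical sensitivity argument, which
\citet{gotoh2021b} carried out at $t=0$. Its second step supplies the
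strictness, for which we know of no earlier proof.

\paragraph{Outline.}
Section~\ref{sec:variance} contains the theorem, its complete proof, and two
consequences. Section~\ref{sec:var} treats the Value-at-Risk comparison, which
\citet{li2023} present as their main result on risk measures.
Section~\ref{sec:related} compares our arguments with earlier ones, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:path} discusses
continuity of the solution path and is not used in the proofs.

\section{TERM: Variance Reduction and Uniformity}\label{sec:variance}

Throughout, $\nabla$ and $\nabla^2$ act on $\theta$, sums run over
$[N]=\{1,\dots,N\}$, and $\mathbf f:=(f_1,\dots,f_N)$.

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}[Generalized linear model]\label{ass:glm}
The losses have the form $f_i(\theta)=A(\theta)-\theta^\top T(x_i)$ with
$A\in C^2(\Theta)$, and the gradients $\nabla f_1,\dots,\nabla f_N$ have no
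common zero in $\Theta$.
\end{assumption}

\begin{assumption}[Strict saddle property; cf.\ \citealp{ge2015}]\label{ass:saddle}
For every $t\in\R$, the function $\wR(t;\cdot)$ attains its minimum on $\Theta$.
The least eigenvalue of its Hessian is positive at each local minimum and
negative at each other stationary point.
\end{assumption}

Assumption~\ref{ass:saddle} is Assumption~4 of \citet{li2023}.
Assumption~\ref{ass:glm} is weaker than their Assumption~3, which also requires
$\beta_{\min}I\preceq\nabla^2A\preceq\beta_{\max}I$ with $\beta_{\min}>0$, and
$\sum_iT(x_i)T(x_i)^\top\succ0$.

Let $\bt(t)\in\arg\min_{\theta\in\Theta}\wR(t;\theta)$ denote the $t$-tilted
solution. The theorem concerns a derivative along this path at a tilt $\tau$,
and the original proof takes the path to be differentiable. We adopt the weaker
convention that \emph{$\bt$ is continuous at $\tau$}. Under the original
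hypotheses this is automatic when $\Theta=\R^d$, while on other open sets the
derivative may not exist without it (Appendix~\ref{app:path}).

\subsection{General Properties of TERM}

\begin{definition}[Tilted weights and variance; \citealp{li2023}]
The tilted weights are
$w_i(t;\theta):=e^{tf_i(\theta)}/\sum_je^{tf_j(\theta)}$. The $\tau$-tilted
empirical variance of $\mathbf u\in\R^N$ is
\[
  \hvar_\tau(\mathbf u):=\sum_iw_iu_i^2-\Big(\sum_iw_iu_i\Big)^2,
  \qquad\text{where } w_i:=w_i(\tau;\bt(\tau)).
\]
\end{definition}

For $C^2$ losses and every $t\in\R$, including $t=0$, the chain rule gives
\begin{equation}\label{eq:grad}
  \nabla\wR(t;\theta)
  =\frac{\sum_ie^{tf_i(\theta)}\nabla f_i(\theta)}{\sum_ie^{tf_i(\theta)}}
  =\sum_iw_i(t;\theta)\nabla f_i(\theta),
\end{equation}
which is a $C^1$ function of $(t,\theta)$. At a stationary point the numerator
is zero, so in the quotient rule only the derivative of the numerator survives.
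Thus, \emph{wherever $\nabla\wR(t;\theta)=0$},
\begin{equation}\label{eq:second}
  \frac{\partial}{\partial t}\nabla\wR=\sum_iw_i(t;\theta)\,f_i\nabla f_i,
  \qquad
  \nabla^2\wR=\sum_iw_i(t;\theta)\big(\nabla^2f_i+t\,\nabla f_i\nabla f_i^\top\big).
\end{equation}

\subsection{Variance Reduction}

\begin{theorem}[Variance reduction; {\citealp[Theorem~3]{li2023}}]\label{thm:main}
Under Assumptions~\ref{ass:glm} and~\ref{ass:saddle}, for every $\tau\in\R$,
\[
  \frac{\partial}{\partial t}\Big\{\hvar_\tau\big(\mathbf f(\bt(t))\big)\Big\}
  \Big|_{t=\tau}<0 .
\]
\end{theorem}

\begin{proof}
Put $V(t):=\hvar_\tau(\mathbf f(\bt(t)))$ and
\[
  \theta_*:=\bt(\tau),\qquad g_i:=\nabla f_i(\theta_*),\qquad
  c:=\sum_iw_if_i(\theta_*)g_i,\qquad K:=\nabla^2\wR(\tau;\theta_*).
\]
Since $\theta_*$ is a minimizer, $\sum_iw_ig_i=0$ by \eqref{eq:grad}, and
$K\succ0$ by Assumption~\ref{ass:saddle}. By the implicit function theorem, the
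zeros of $\nabla\wR$ near $(\tau,\theta_*)$ form the graph of a $C^1$ function
of $t$. By continuity, $\bt$ equals this function near $\tau$, so
$v:=\bt'(\tau)$ exists.

\smallskip\noindent\emph{Step 1: the variance decreases if the solution moves.}
By \eqref{eq:second}, differentiating $\nabla\wR(t;\bt(t))=0$ at $t=\tau$ gives
$c+Kv=0$. The weighted mean $\sum_iw_if_i(\bt(t))$ has derivative
$\sum_iw_ig_i^\top v=0$ at $\tau$, so only the second moment contributes to
$V'(\tau)$:
\begin{equation}\label{eq:identity}
  V'(\tau)=2\sum_iw_if_i(\theta_*)\,g_i^\top v=2c^\top v=-2\,v^\top Kv .
\end{equation}
This is negative unless $v=0$.

\smallskip\noindent\emph{Step 2: the solution moves.}
Suppose $v=0$, so that $c=0$. By Assumption~\ref{ass:glm},
$f_i(\theta_*)=\kappa+\theta_*^\top g_i$, where
$\kappa:=A(\theta_*)-\theta_*^\top\nabla A(\theta_*)$ does not depend on $i$.
Using $\sum_iw_ig_i=0$ again,
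\[
  0=\theta_*^\top c=\sum_iw_i\,(\theta_*^\top g_i)^2 .
\]
The weights are positive, so every loss at $\theta_*$ equals $\kappa$. Hence
$w_i(t;\theta_*)=1/N$ for all $t$. By \eqref{eq:grad} and \eqref{eq:second},
$\theta_*$ is then stationary for \emph{every} $t$, with Hessian
\[
  K+\frac{t-\tau}{N}\sum_ig_ig_i^\top .
\]
The least eigenvalue of this matrix is continuous in $t$ and positive at
$t=\tau$. It tends to $-\infty$ as $t\to-\infty$, because some $g_i$ is nonzero
by Assumption~\ref{ass:glm}. It therefore vanishes for some $t$, contradicting
Assumption~\ref{ass:saddle}.
\end{proof}

\subsection{Interpretation: Uniformity of Weights and Losses}

\citet[Theorem~4 and Appendix~A.3]{li2023} treat two other measures of
uniformity by separate calculations. Both derivatives are multiples of
$V'(\tau)$.

\begin{corollary}[Entropy and cosine similarity]
In the setting of Theorem~\ref{thm:main}, the following functions have strictly
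positive derivatives at $t=\tau$:
\begin{enumerate}
\item[(a)] the entropy
$H(t):=-\sum_iw_i(\tau;\bt(t))\log w_i(\tau;\bt(t))$, provided $\tau\ne0$;
\item[(b)] the cosine $s(t)$ of the angle between
$\mathbf f(\bt(t))-b\mathbf 1$ and $\mathbf 1$ in the inner product with weights
$w_i$, for any real constant $b\le\min_if_i(\theta_*)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Since $\sum_iw_ig_i=0$, the derivative of $w_i(\tau;\bt(t))$ at $\tau$ is
$\tau w_ig_i^\top v$, and these derivatives sum to zero. Also,
$\log w_i-\tau f_i(\theta_*)$ does not depend on $i$. Hence
$H'(\tau)=-\tau^2c^\top v=-\tau^2V'(\tau)/2>0$.

(b) We have $s=m/\sqrt{m^2+V}$ with $m(t):=\sum_iw_if_i(\bt(t))-b$, and
$m'(\tau)=0$. The losses at $\theta_*$ are not all equal, since $c\ne0$, so
$m(\tau)>0$. Hence $s'=-\tfrac12mV'(m^2+V)^{-3/2}>0$ at $\tau$.
\end{proof}

\section{Tilted Value-at-Risk and Value-at-Risk}\label{sec:var}

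This section needs neither assumption. Fix $\theta$ and let $L:=f(X;\theta)$,
where $X$ follows either the population or the empirical distribution. Let
$b\in\R$ satisfy $Y:=L-b\ge0$ almost surely. In \citet{li2023}, $b$ is the limit
of the optimal tilted objective as $t\to-\infty$.

\begin{definition}[VaR, EVaR, and TiVaR; \citealp{ahmadi2012,li2023}]
For $\alpha\in(0,1]$, the three risks at level $1-\alpha$ are
\[
  \VaR:=\inf\{\gamma:P[L\ge\gamma]\le\alpha\},\quad
  \EVaR:=\inf_{t>0}\frac1t\log\frac{\E e^{tL}}{\alpha},\quad
  \TiVaR:=b+\inf_{t\in\R}y_t,
\]
where, with $\log0:=-\infty$,
\[
  y_t:=\frac1t\log\bigg[\frac{\E e^{tY}-(1-\alpha)}{\alpha}\bigg]_+
  \quad(t\ne0),\qquad y_0:=\frac{\E Y}{\alpha}.
\]
\end{definition}

We write infima because the minima in the original definitions need not be
attained.

\begin{theorem}[{\citealp[Theorem~6]{li2023}}]\label{thm:var}
For every $\alpha\in(0,1]$, we have $\VaR\le\TiVaR\le\EVaR$.
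\end{theorem}

\begin{proof}
Let $\gamma<\VaR$ and $y:=\max\{\gamma-b,0\}$, so that $P[Y\ge y]\ge\alpha$. For
each $t\in\R$, the function $\varphi_t(u):=(e^{tu}-1)/t$, with
$\varphi_0(u):=u$, is nonnegative and increasing on $[0,\infty)$. Hence
$\alpha\varphi_t(y)\le\E\varphi_t(Y)$, which rearranges to $y\le y_t$. So
$\gamma\le\TiVaR$, which proves the first inequality. For the second, restrict
to $t>0$ and drop the term $-(1-\alpha)$ from $y_t$.
\end{proof}

\section{Related Approaches}\label{sec:related}

\paragraph{Log-partition calculus.}
\citet[Appendices~A.2--A.3]{li2023} approach Theorem~\ref{thm:main} through an
empirical log-partition function and the tilted mean and covariance of $T(x)$.
Their argument draws on nine lemmas, which lead to a formula for $\bt'$ involving
a matrix inverse. Substituting it into the derivative of the variance gives
``$\le0$'', and the proof stops there. \citet{zhu2024} adapt this calculation to
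tilted $k$-means on normalized data. Our proof shares the idea of
differentiating the optimality condition. The saving comes from noticing that one
vector, $c$, is both the $t$-derivative of that condition and half the gradient
of the variance. Equations \eqref{eq:grad}--\eqref{eq:identity} then replace the
whole calculation.

\paragraph{Sensitivity analysis.}
Pairing a differentiated optimality condition with the displacement of the
optimizer is a standard device of comparative statics \citep{samuelson1947}. The
closest precedent for Step~1 is the work of Gotoh, Kim, and Lim on
divergence-penalized robust optimization with strictly concave rewards
(\citealp{gotoh2021a}; \citealp[Proposition~3.2 and Section~5.1]{gotoh2021b}).
Working with a dual problem in $d+1$ variables, they expand the solution and the
variance around the empirical optimizer. For the Kullback--Leibler penalty, their
expansion is the case $\tau=0$ of \eqref{eq:identity}. It does not cover other
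tilts, and it gives a strict sign only if $c\neq0$, which is what Step~2
establishes. \citet{li2020} use implicit differentiation to obtain a non-strict
entropy inequality for the related objective $\sum_if_i^{q+1}$.

\paragraph{Chernoff bounds.}
The idea behind Theorem~\ref{thm:var}, Markov's inequality for $|e^{tY}-1|$ with
$t$ of either sign, is taken from \citet[Theorem~5]{li2023}. They first optimize
a tail bound over $t$ and then invert it. Our only change is to solve the
inequality for each fixed $t$, which removes those intermediate steps.

\section{Discussion and Conclusion}\label{sec:conclusion}

The proof separates the roles of the hypotheses. Identity \eqref{eq:identity}
uses neither convexity nor the form of the losses. It holds for arbitrary $C^2$
losses along any branch of local minimizers with positive definite Hessian, so
non-strict variance reduction extends beyond generalized linear models. The form
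of the losses and the strict saddle property at other tilts serve only to make
the inequality strict, and Section~\ref{sec:example} shows that the latter cannot
simply be dropped. Like the journal statement that it reproves,
Theorem~\ref{thm:main} is local, with the weights held fixed at $\tau$. We make
no claim about monotonicity of the unweighted variance over all $t$, which was
the formulation in the conference version \citep{li2021}.

\appendix

\section{Continuity of the Solution Path (Additional Results)}\label{app:path}

Here we justify the two remarks on the continuity convention made in
Section~\ref{sec:assumptions}.

\subsection{Continuity Is Automatic on the Whole Space}

\begin{proposition}
Let $\Theta=\R^d$, let each $f_i$ be $C^2$ with
$\nabla^2f_i\succeq\beta_{\min}I$ for some $\beta_{\min}>0$, and let
Assumption~\ref{ass:saddle} hold. Then $\wR(t;\cdot)$ has exactly one local
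minimizer for each $t$, and it is a $C^1$ function of $t$.
\end{proposition}

\begin{proof}
The set $M:=\{(t,\theta):\nabla\wR=0,\ \nabla^2\wR\succeq0\}$ is closed. By
Assumption~\ref{ass:saddle}, its fiber $M_t$ is the set of local minimizers at
tilt $t$, and the Hessian is positive definite on $M$. Since
$\theta^\top\nabla f_i(\theta)\ge\beta_{\min}\|\theta\|^2-\|\theta\|\,\|\nabla f_i(0)\|$,
equation \eqref{eq:grad} confines all stationary points, for all $t$, to the ball
$\|\theta\|\le\max_i\|\nabla f_i(0)\|/\beta_{\min}$.

Fix $\tau$. The set $M_\tau$ is compact and discrete, hence finite. By the
implicit function theorem, its points have disjoint open neighborhoods, each
containing exactly one stationary point for $t$ near $\tau$. That point is $C^1$
in $t$ and has positive definite Hessian, so it lies in $M_t$. For $t$ near
$\tau$ there are no other points of $M_t$, since they would accumulate at a point
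of $M_\tau$ outside these neighborhoods. Thus $|M_t|$ is locally constant on
$\R$, and $|M_0|=1$ by strong convexity.
\end{proof}

\subsection{Continuity Must Be Assumed on General Open Sets}

Take $d=1$, $A(\theta)=\theta^2/2$, and $(T(x_i))_{i\in[4]}=(1,1,1,-2)$, which
satisfy Assumption~3 of \citet{li2023}. Put $u:=-t\theta$,
$Z(u):=3e^u+e^{-2u}$, and $\mu(u):=Z'(u)/Z(u)=1-3/(1+3e^{3u})$. The first three
$\theta$-derivatives of $\wR$ are
\[
  \theta-\mu(u),\qquad 1+t\mu'(u),\qquad -t^2\mu''(u).
\]
Stationary points lie in $(-2,1)$. Since $\mu(0)=1/4$, the point $\theta=0$ is
never stationary. Since $\mu$ is injective, each $\theta$ is stationary for at
most one $t$.

A stationary point is degenerate exactly when $h(u):=\mu(u)-u\mu'(u)=0$. The
analytic function $h$ has limits $-2$ and $1$ at $-\infty$ and $+\infty$, so it
has finitely many zeros. The only zero of $\mu''$ is $u=-\frac13\log3$, where
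$h=\frac34\log3-\frac12\neq0$. So the degenerate stationary points have nonzero
third derivative and are not minimizers. Let $\Theta$ be $\R$ with these finitely
many points removed. The objective is coercive on $\R$ and its minimizers remain
in $\Theta$, so Assumption~\ref{ass:saddle} holds.

Now $\bt(0)=1/4$. On the other hand $\bt(-1)<0$, because
$\wR(-1;-2)\le-2+\log4<-\frac12$, whereas all losses are at least $-\frac12$ for
$\theta\ge0$. As $\bt$ avoids $0$, it is discontinuous at some $\tau$, and a
limit point of the path gives a second minimizer there. In particular
$\tau\ne0$. The two minimizers are not opposite. Otherwise $Z(u)=Z(-u)$ and
$Z'(u)=-Z'(-u)$ for some $u\neq0$, that is, $\cosh u=3/2$ and
$3\cosh u=2\cosh2u$, and these are incompatible. Hence
$\hvar_\tau(\mathbf f(\bt(t)))$, which is a fixed positive multiple of
$\bt(t)^2$, is discontinuous at $\tau$ and has no derivative there.

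\begin{thebibliography}{9}

\bibitem[Ahmadi-Javid(2012)]{ahmadi2012}
A.~Ahmadi-Javid.
Entropic value-at-risk: A new coherent risk measure.
\emph{Journal of Optimization Theory and Applications}, 155:1105--1123, 2012.

\bibitem[Ge et~al.(2015)]{ge2015}
R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan.
Escaping from saddle points: Online stochastic gradient for tensor decomposition.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[Gotoh et~al.(2017)]{gotoh2021a}
J.~Gotoh, M.~J. Kim, and A.~E.~B. Lim.
Calibration of distributionally robust empirical optimization models.
arXiv:1711.06565, 2017.

\bibitem[Gotoh et~al.(2021)]{gotoh2021b}
J.~Gotoh, M.~J. Kim, and A.~E.~B. Lim.
A data-driven approach to beating SAA out-of-sample.
arXiv:2105.12342, version of July 2021.

\bibitem[Li et~al.(2020)]{li2020}
T.~Li, M.~Sanjabi, A.~Beirami, and V.~Smith.
Fair resource allocation in federated learning.
In \emph{International Conference on Learning Representations}, 2020.
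arXiv:1905.10497.

\bibitem[Li et~al.(2021)]{li2021}
T.~Li, A.~Beirami, M.~Sanjabi, and V.~Smith.
Tilted empirical risk minimization.
In \emph{International Conference on Learning Representations}, 2021.
arXiv:2007.01162.

\bibitem[Li et~al.(2023)]{li2023}
T.~Li, A.~Beirami, M.~Sanjabi, and V.~Smith.
On tilted losses in machine learning: Theory and applications.
\emph{Journal of Machine Learning Research}, 24(142):1--79, 2023.
arXiv:2109.06141.

\bibitem[Samuelson(1947)]{samuelson1947}
P.~A. Samuelson.
\emph{Foundations of Economic Analysis}.
Harvard University Press, 1947.

\bibitem[Zhu et~al.(2024)]{zhu2024}
S.~Zhu, J.~Zeng, Y.~Sun, S.~Wang, X.~Li, and Z.~Peng.
Efficient $k$-means with individual fairness via exponential tilting.
arXiv:2406.16557, 2024.

\end{thebibliography}

\end{document}
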